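# How Much Do Feature Interactions Cost? Tight Approximation Bounds for Provable Explanations of Any-Order Neural Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient explanation is a set of input features that provably determines a model's prediction. Smallest explanations can be found efficiently for neural additive models (NAMs) without feature interactions. With interactions the problem is $\Sigma_2^P$-hard, and existing efficient methods require sparse interactions or optimize a different objective. We determine, up to absolute constants, how well the original problem can be approximated with polynomially many verifier calls. For every NAM with $n$ features and interactions of order $k$, however dense, we compute a single feature ranking with the following property. At all but a $\beta$ fraction of decision thresholds, its shortest sufficient prefix is within a factor $O(k^2\log n/\beta)$ of a cardinally-minimal explanation. At any prescribed threshold, we find a sufficient explanation within a factor $16k^2/\gamma$ of the smallest one that certifies a relative margin $\gamma$. We prove that both ratios are optimal in all their parameters for every $k\ge2$, unless the polynomial hierarchy collapses. The algorithm never uses the additive decomposition, so it also applies to any neural network that is locally close to a model of order $k$.

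## 1 Introduction

Formal explainability asks for a small set of features whose values guarantee a model's prediction [3, 4]. A neural network verifier can check whether a given set has this property. Finding a smallest such set is harder. For general networks it is $\Sigma_2^P$-hard [5], so polynomially many verifier calls are not expected to suffice. For Boolean circuits, even approximation within $n^{1-\varepsilon}$ is $\Sigma_2^P$-hard [6].

Neural additive models [7] avoid this barrier, since their cardinally-minimal explanations can be computed with few verifier calls [2]. They do so by forbidding feature interactions. Refaeli, Elboher, Katz and Bassan [1] asked what happens between these two extremes. They reported $\Sigma_2^P$-hardness for interactions of some constant order and gave two algorithms. One needs the interaction graph to have small connected components. The other minimizes a stricter notion, *strong sufficiency*, in which each component is perturbed separately.

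This leaves open what can be guaranteed for ordinary explanations when interactions overlap freely. That case includes the standard model with one component for every pair of features. On such models, strong sufficiency and greedy deletion can both return $\Omega(n)$ features when one feature suffices (Appendix B).

**Our contributions.** We show that the best achievable approximation ratio grows quadratically with the interaction order. No assumption is made on the interaction graph or on the component networks.

- **Near-minimal explanations at most thresholds.** With $\tilde O(nk^2/\beta)$ verifier calls, we compute one ranking whose prefixes are $O(k^2\log n/\beta)$-approximations of the true minimum at all but a $\beta$ fraction of decision thresholds (Theorem 12).
- **A dimension-free guarantee at every threshold.** We compute a sufficient explanation at most $16k^2/\gamma$ times as large as any explanation with margin $\gamma$. It takes $O(k^2\log n/\gamma)$ verifier calls per selected feature (Theorem 11).
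- **Matching hardness.** Improving either ratio by more than an absolute constant is $\Sigma_2^P$-hard, for every order $k\ge2$ (Theorems 5 and 6).
- **General networks.** The algorithm only needs the network to be close to some order-$k$ function near the input. That function need not be known, and the guarantees concern the network itself. The margin guarantee extends to regression and multiclass prediction.

The main text gives the statements and the ideas behind them. Complete proofs are in the appendix.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and write $\bar S=[n]\setminus S$. Inputs lie in a product domain $\mathcal X_1\times\dots\times\mathcal X_n$ whose factors are finite sets or intervals. We fix an input $x$ and an $\ell_p$-ball $\mathcal B$ around it, which may be the whole domain. The completions of $S\subseteq[n]$ are
$$\mathcal C(S)=\{z\in\mathcal B: z_S=x_S\}.$$
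For $z\in\mathcal B$ and $B\subseteq[n]$, let $z^B=(x_B,z_{\bar B})$ be the point obtained by *resetting* the features in $B$. Then $z^B\in\mathcal B$. For a vector $w$, write $w(B)=\sum_{i\in B}w_i$. Numerical input parameters are rational, and $\log$ has base 2.

### 2.1 Any-Order NAMs

**Definition 1 (Order).** A function has *order at most $k$* if it can be written as
$$F(z)=b+\sum_{T\subseteq[n],\ |T|\le k}f_T(z_T).$$
It is an *order-$k$ NAM* if the components $f_T$ are neural networks. A vector-valued function has order at most $k$ if each coordinate does.

### 2.2 Neural Network Verification

A verifier call asks whether some point in a given set makes a network's output satisfy an inequality, and returns such a point if one exists. We use calls over completion sets $\mathcal C(S)$ and calls over Boolean masks $B$. For ReLU networks on finite domains or boxes, these are NP search problems [23]. As in [1], we count each verifier or MILP call as one call to an NP oracle. A *verifier-backed algorithm* is a deterministic polynomial-time algorithm with such an oracle. Our lower bounds allow arbitrary NP queries.

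## 3 Near-Minimal Provable Explanations

Positive scaling of the score and threshold does not change a classifier. We therefore assume that $|F|\le1$ on $\mathcal B$. A threshold $\theta\in[-1,1]$ defines the classifier $\mathbb I[F(z)\ge\theta]$. Changing $\theta$ is the same as changing the intercept of the NAM.

**Definition 2 (Sufficient explanation).** A set $S$ is *sufficient at $\theta$* if $\mathbb I[F(z)\ge\theta]=\mathbb I[F(x)\ge\theta]$ for all $z\in\mathcal C(S)$. The smallest size of such a set is $\mathrm{OPT}(\theta)$.

Our first guarantee compares directly with $\mathrm{OPT}(\theta)$.

**Definition 3 (Near-minimal ranking).** An ordering of $[n]$ is a *$(\rho,\beta)$-ranking* if, for all but a $\beta$ fraction of $\theta\in[-1,1]$, it has a prefix that is sufficient at $\theta$ and has length at most $\rho\cdot\mathrm{OPT}(\theta)$.

The model and the input are arbitrary in this definition. Only the threshold is averaged over.

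Our second guarantee concerns a prescribed threshold, which we take to be $0$. Let $\sigma=1$ if $F(x)\ge0$, and $\sigma=-1$ otherwise.

**Definition 4 (Margin).** For $\gamma\in(0,1]$, a set $S$ has *margin $\gamma$* if $\sigma F(z)\ge\gamma$ for all $z\in\mathcal C(S)$. The smallest size of such a set is $\mathrm{OPT}_\gamma$, or $\infty$ if there is none.

In both settings the returned explanation is exactly sufficient. Only its size is approximate.

## 4 Hardness of Approximating Minimal Explanations

Both theorems below hold for finite domains, and also for $\mathcal B=[0,1]^n$ with ReLU components.

**Theorem 5.** There are absolute constants $c,\beta_0>0$ such that the following problem is $\Sigma_2^P$-hard for every fixed $k\ge2$ and $\beta\in(0,\beta_0]$. The input is an order-$k$ NAM, a point $x$, a union of intervals $\Theta$ covering more than a $\beta$ fraction of $[-1,1]$, and a positive step function $s$ on $\Theta$. The task is to distinguish between:

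- $\mathrm{OPT}(\theta)\le s(\theta)$ for all $\theta\in\Theta$;
- $\mathrm{OPT}(\theta)>\dfrac{ck^2\log n}{\beta}\,s(\theta)$ for all $\theta\in\Theta$.

Moreover, unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$, no verifier-backed algorithm computes a $(ck^2\log n/\beta,\ \beta)$-ranking for all order-$k$ NAMs with sufficiently many features.

**Theorem 6.** There is an absolute constant $c>0$ such that the following holds for every fixed $k\ge2$, $\gamma\in(0,1/8]$ and $1\le\rho\le ck^2/\gamma$. Given an order-$k$ NAM, a point $x$ and an integer $s$, it is $\Sigma_2^P$-hard to distinguish $\mathrm{OPT}_\gamma\le s$ from $\mathrm{OPT}(0)>\rho s$.

The reduction starts from a formula $\exists u\,\forall v\,\varphi(u,v)$. An explanation commits to $u$ by fixing a codeword that occupies a $1/q$ fraction of a table of features. A completion lowers the score by supplying a locally checkable proof that every codeword visible in the table can be refuted. If $u$ cannot be refuted, an $\Omega(1/q)$ fraction of the checks must fail. A polynomial of degree $\lfloor k/2\rfloor$ amplifies this fraction to a score gap of order $k^2/q$, which gives Theorem 6.

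For Theorem 5 we use $\Theta(\log n)$ tables of geometrically increasing size. Each table controls a band of thresholds of width $\Theta(\beta/\log n)$. The details are in Appendix D.

## 5 Near-Minimal Explanations via Fractional Certificates

We describe the algorithm for a vector-valued function $G$ on $\mathcal B$, with $\|\cdot\|$ the maximum norm. The *worst-case loss* of $S$ is
$$L(S)=\sup_{z\in\mathcal C(S)}\|G(z)\|.$$
The goal is a small set with $L(S)<\delta$. For binary classification we take $G=1-\sigma F$ and $\delta=1$. Then $L(S)<1$ implies sufficiency, and $L(S)\le1-\gamma$ means that $S$ has margin $\gamma$.

### 5.1 What One Counterexample Reveals

Let $z$ have nearly the largest loss among the current completions, and let $S^*$ be an unknown set with much smaller worst-case loss. Resetting $S^*$ in $z$ must lower the loss considerably. Hence $S^*$ meets the set of features on which $z$ and $x$ differ. This is the usual hitting-set observation. It is too weak here, because that set can have $\Omega(n)$ elements even when it is minimal.

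We look instead for a probability distribution on features that puts substantial mass on *every* set whose reset lowers the loss considerably. If $G$ has order $k$, each coordinate of $B\mapsto G(z^B)$ is a bounded polynomial of degree at most $k$ in the indicator vector of $B$. This holds for arbitrary component networks. The following known result then provides the distribution.

**Lemma 7** (Agarwal and Ben-David [8, Theorem 1.7], building on [9]). Let $U\ne\emptyset$, and let $g:\{0,1\}^U\to[-1,1]$ have degree at most $k$. There is a probability distribution $w^*$ on $U$ such that
$$g(\emptyset)-g(B)\le\frac{\pi^2}{2}k^2\,w^*(B)\qquad\text{for all }B\subseteq U.$$

### 5.2 Finding the Explanation Using a Verifier

Algorithm 1 learns such a distribution by multiplicative updates. It accumulates the distributions into *loads* $\ell_i$, and selects a feature when its load reaches 1.

**Algorithm 1.**
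*Input:* $G$, $x$, $\mathcal B$, order $k$, accuracy $\gamma\in(0,1]$, target $\delta>0$, and a bound $\lambda_0\ge\max\{\delta,L(\emptyset)\}$.

1. Set $S\gets\emptyset$, $\lambda\gets\lambda_0$, and $\ell_i\gets0$ for all $i$.
2. If $\lambda<\delta$ or $S=[n]$, return $S$.
3. Ask the verifier for $z\in\mathcal C(S)$ with $\|G(z)\|\ge(1-\gamma/4)\lambda$. If there is none, set $\lambda\gets(1-\gamma/4)\lambda$ and go to Step 2.
4. Let $w$ be uniform on $\bar S$. As long as the verifier finds $B\subseteq\bar S$ with
$$\|G(z^B)\|<\bigl(1-\gamma/2-8k^2w(B)\bigr)\lambda,\tag{1}$$
double $w_i$ for all $i\in B$ and renormalize $w$.
5. Set $\alpha\gets\min_{i\notin S}(1-\ell_i)/w_i$ and $\ell\gets\ell+\alpha w$. Add to $S$ one feature $i\notin S$ with $\ell_i=1$. Go to Step 2.

The order of $G$ is needed only to bound the length of Step 4.

**Proposition 8.** Suppose that some function $G'$ of order at most $k$ satisfies $\|G-G'\|\le\gamma\delta/16$ on $\mathcal B$. Then each execution of Step 4 makes at most $64k^2\ln n/\gamma$ updates.

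The completed rounds certify a lower bound on the loss of every competing set. This bound holds for any network.

**Proposition 9.** Let $G$ be arbitrary, and let $\lambda_t$ be the value of $\lambda$ when the $t$-th feature is selected. Every $S^*\subseteq[n]$ satisfies
$$L(S^*)\ge\Bigl(1-\frac\gamma2-\frac{8k^2|S^*|}{t}\Bigr)\lambda_t.$$

**Theorem 10.** Under the hypothesis of Proposition 8, Algorithm 1 returns a set $S$ after at most
$$|S|\Bigl(2+\frac{64k^2\ln n}{\gamma}\Bigr)+1+\frac4\gamma\ln\frac{\lambda_0}{\delta}$$
verifier calls. Either $L(S)<\delta$ or $S=[n]$. If some $S^*$ has $L(S^*)\le(1-\gamma)\delta$, then $L(S)<\delta$ and $|S|\le16k^2|S^*|/\gamma$.

Taking $G=1-\sigma F$, $\delta=1$ and $\lambda_0=2$ gives the result for classification.

**Theorem 11.** Let $F$ be an order-$k$ NAM, or any network that is within $\gamma/16$ of an order-$k$ function on $\mathcal B$. Algorithm 1 returns a sufficient explanation $S$ with
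$$|S|\le\frac{16k^2}{\gamma}\,\mathrm{OPT}_\gamma,$$
using $O\bigl((|S|k^2\log n+1)/\gamma\bigr)$ verifier calls.

**Complexity.** The time outside the verifier is polynomial in the input size, $k$ and $1/\gamma$. In particular, all ratios $w_i/w_j$ are powers of two, so the loads have polynomial bit length. The number of calls does not depend on the number of components. If $k$ is unknown, one can double it and restart whenever Step 4 exceeds the bound of Proposition 8.

## 6 One Ranking for Most Decision Thresholds

Theorem 11 compares with explanations that have some room to spare. At most thresholds, this room costs little. As $\theta$ approaches $F(x)$ from either side, $\mathrm{OPT}(\theta)$ increases and never exceeds $n$. It can therefore double only $O(\log n)$ times. Outside a set of thresholds of measure $O(\gamma\log n)$, moving the threshold by $2\gamma$ at most doubles the optimum.

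Algorithm 1 uses $\delta$ only to decide when to stop. One run therefore serves all thresholds on one side of $F(x)$, and two interleaved runs give a single ranking.

**Theorem 12.** For every order-$k$ NAM, every input $x$ and every $\beta\in(0,1)$, a verifier-backed algorithm computes a
$$\Bigl(\frac{128\,k^2\lceil\log(2n+2)\rceil}{\beta},\ \beta\Bigr)\text{-ranking}$$
with $\tilde O(nk^2/\beta)$ verifier calls. The same holds for any network within $\gamma^2/8$ of an order-$k$ function on $\mathcal B$, where $\gamma=\beta/(2\lceil\log(2n+2)\rceil)$.

Given the ranking and any threshold, binary search finds the shortest sufficient prefix with $O(\log n)$ further calls. Combining Theorems 5, 6, 11 and 12 gives our main conclusion.

**Corollary 13.** Assume $\Sigma_2^P\ne\mathrm P^{\mathrm{NP}}$, and fix $k\ge2$. The best approximation ratio that verifier-backed algorithms can guarantee for order-$k$ NAMs is:

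1. $\Theta(k^2\log n/\beta)$ for rankings, against cardinally-minimal explanations at all but a fraction $\beta\le\beta_0$ of thresholds;
2. $\Theta(k^2/\gamma)$ at a prescribed threshold, against explanations of margin $\gamma\le1/8$.

All implied constants are absolute.

## 7 Related Work

**Formal XAI.** The closest works are [2], for first-order NAMs, and [1], for interactions. Neither gives an approximation guarantee for ordinary explanations under dense interactions. Our hardness proofs do not use the reduction in [1]. For general networks, Bassan and Katz [20] compute instance-specific lower bounds from contrastive sets. Bassan, Huang and Katz [21] give approximations for *global* probabilistic explanations under empirical distributions.

Blanc et al. [6] use an NP oracle to find a certificate of size $O(\mathrm{Cert}(f)^5)$, where $\mathrm{Cert}(f)$ is the largest optimum over all inputs. They also prove $n^{1-\varepsilon}$ hardness relative to the optimum at the given input. Our guarantees are relative to the given input.

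**Polynomials and certificates.** The quadratic relation between degree and block sensitivity is due to Nisan and Szegedy [11]. Fractional versions were proved for total Boolean functions [10], partial functions [9] and bounded real functions [8]. Selecting variables according to a fractional certificate is a known idea in query complexity [10, 12]. Step 4 is a Winnow-style update [18], and Step 5 is the charging rule of Bar-Yehuda and Even [19]. Our contribution on this side is to apply these tools to the reset cube of a near-worst completion, which yields guarantees for a given input over arbitrary domains. Bicriteria guarantees of a similar form are known for interdiction with a linear objective and packing constraints [22].

**Hardness in the polynomial hierarchy.** Gap amplification by dispersers at the second level goes back to Umans [13]. Mossel and Umans [14] used list-decodable codes for a related purpose. Making auxiliary variables expensive to fix also appears in [6]. Our reduction must additionally preserve a bounded range, a fixed order and the optimal score gap. We use Dinur's assignment testers [15] and polynomial amplification for this.

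## 8 Conclusion

Dense feature interactions are compatible with provably near-minimal explanations. With polynomially many verifier calls, the best ratio for order $k$ is $\Theta(k^2\log n)$ at a typical threshold, and $\Theta(k^2/\gamma)$ against explanations of margin $\gamma$. The exact constants remain open, as does the empirical performance of the algorithm.

# Appendix

- **Appendix A** states the limitations.
- **Appendix B** gives examples on which earlier methods have ratio $\Omega(n)$.
- **Appendix C** covers other prediction settings and a variant with no loss in size.
- **Appendix D** proves Theorems 5 and 6.
- **Appendix E** proves the remaining results.

## A Limitations

This work is theoretical, and we report no experiments. The constants are not optimized, so the stated ratios are informative only when $n$ is large. Our verifier calls involve the whole model and may cost more than the per-component calls of [1, 2]. Margins and threshold fractions are measured relative to a bound on the score over $\mathcal B$, so a loose bound weakens the guarantees. The exceptional thresholds in Theorem 12 depend on $x$ and may include the deployed threshold. Theorem 11 still applies there.

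## B Approximation Ratios of Earlier Methods

Both examples have Boolean features and order 2, and $\mathcal B$ is the whole cube.

**Greedy deletion.** Let $x$ be all ones, and let
$$F(z)=\tfrac12-(1-z_0)\Bigl(1-\frac1m\sum_{i=1}^m z_i\Bigr).$$
The feature $z_0$ alone has margin $1/2$. No single-feature change at $x$ affects $F$, so local sensitivity does not distinguish the features. If greedy deletion tries $z_0$ first, it removes $z_0$ and must then keep at least $m/2$ features.

**Strong sufficiency.** Let $A$ be an $m\times m$ Hadamard matrix, let $x=(1,\mathbf 0,\mathbf 0)$, and let
$$F(z_0,u,v)=z_0-\tfrac12+\frac{u^\top Av}{4m^{3/2}},$$
with one component for each monomial. Since $|u^\top Av|\le m^{3/2}$, the feature $z_0$ alone has margin $1/4$. If $|S|\le m/2$, the submatrix on the free rows and columns has at least $m^2/8-m^{3/2}/2$ negative entries. Perturbing each component separately gives a score of at most $5/8-\sqrt m/32$, which is negative for $m>400$. Every strongly sufficient set then has more than $m/2$ features.

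## C Extensions

### C.1 Multiclass Classification

Let $y$ be the predicted class, and scale the logits so that their differences lie in $[-1,1]$ on $\mathcal B$. Apply Theorem 10 with $G_j=1-(F^{(y)}-F^{(j)})$ for $j\ne y$, and with $\delta=1$. The output preserves the prediction. It is at most $16k^2/\gamma$ times as large as any set that keeps all these logit differences at least $\gamma$. The ratio does not depend on the number of classes.

### C.2 Regression

Apply Theorem 10 with $G=F-F(x)$. The output keeps the prediction within $\delta$ of $F(x)$. It is at most $16k^2/\gamma$ times as large as any set that keeps the prediction within $(1-\gamma)\delta$. No normalization is needed here: the range of $F$ affects only the number of calls, through $\ln(\lambda_0/\delta)$. Appendix D.3 gives the matching lower bound.

### C.3 Avoiding the Loss in Size

**Proposition C.1.** In the setting of Theorem 11, let $R=16k^2/\gamma$ and let $s\ge\mathrm{OPT}_\gamma$ be a given integer. A randomized algorithm makes $O((s+1)R^{s+1}\log n)$ verifier calls and, with probability at least $1-1/e$, finds a sufficient explanation of size at most $\mathrm{OPT}_\gamma$.

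*Proof.* Replace Step 5 by adding a feature sampled from $w$. Fix a smallest set $S^*$ of margin $\gamma$. The point $z^{S^*\setminus S}$ lies in $\mathcal C(S^*)$, so its loss is at most $1-\gamma\le(1-\gamma)\lambda$. When Step 4 ends, (1) fails for $B=S^*\setminus S$. Hence $w(S^*\setminus S)\ge1/R$.

It follows that no further feature is selected once $S\supseteq S^*$, and that a run returns a subset of $S^*$ with probability at least $R^{-s}$. Make $\lceil R^s\rceil$ independent runs, abort any run that selects more than $s$ features, and return the smallest output. ∎

## D Proofs of Theorems 5 and 6

We reduce from the $\Sigma_2^P$-complete problem of deciding $\exists u\in\{0,1\}^r\ \forall v:\varphi(u,v)=1$. Call $u$ *refutable* if $\varphi(u,v)=0$ for some $v$. Both theorems follow from one construction.

**Proposition D.1.** There are absolute constants $c_0\in(0,1/4]$ and $C$ such that the following holds for each fixed $k\ge2$. Suppose we are given $\varphi$, an integer $J\ge1$, a power of two $q\ge\max\{2,J\}$, and a rational
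$$0<\Delta\le\min\{c_0k^2/q,\ 1/(2J)\}.$$
In time polynomial in the input size, $q$, $2^J$ and $1/\Delta$, we can construct an order-$k$ NAM $H$, an input $x$, and positive integers $N_0,\dots,N_{J-1}$ with these properties.

1. $H$ has $n\le(|\varphi|q2^J/\Delta)^C$ features and takes values in $[0,1+(J-1)\Delta]$. Also $H(x)\ge J\Delta$.
2. If some $u$ is not refutable, then for each $0\le j<J$ some set $S$ with $|S|\le2N_j$ has $H\ge(j+1)\Delta$ on $\mathcal C(S)$.
3. If every $u$ is refutable, then for each $0\le j<J$ every set $S$ with $|S|\le qN_j/64$ has a completion with $H\le(j+\frac14)\Delta$.

Here $\mathcal B$ is the whole domain. The domain may be taken to be finite, or to be $[0,1]^n$ with ReLU components.

### D.1 Ingredients

We use two published results.

**Polynomial reconstruction [17].** Given at most $M$ points in $\mathbb F^2$ and a degree bound $r\ge1$, one can list all polynomials of degree at most $r$ whose graphs contain at least $2\sqrt{rM}$ of the points. This takes deterministic time polynomial in $M$, $r$ and $|\mathbb F|$. The points may share first coordinates.

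**Assignment testers [15]; see also [16].** There are absolute constants $D$ and $c_1\in(0,1]$ and a polynomial-time algorithm that maps a satisfiable Boolean circuit $\Phi$ to a list of constraints. Each constraint reads at most $D$ bits among the inputs of $\Phi$ and some new proof bits. For every input $a$:

- if $\Phi(a)=1$, some proof satisfies all the constraints;
- every proof violates at least a $c_1d$ fraction of the constraints, where $d$ is the relative Hamming distance from $a$ to $\Phi^{-1}(1)$.

The statement in [15] uses a constant-size alphabet, which we encode surjectively by bit strings.

The next lemma is a standard concatenation argument, with the parameters we need.

**Lemma D.2.** Let $q\ge2$ and $K\ge2048qr$ be powers of two, and let $N=K^3$. There is a set $\Omega$ of size $qN$ with efficiently computable subsets $A_{u,\nu}$, indexed by $u\in\{0,1\}^r$ and by $q$ shifts $\nu$, such that:

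1. for each $u$, the $q$ sets $A_{u,\nu}$ are disjoint and have size $N$;
2. given $Y\subseteq\Omega$ with $|Y|\le|\Omega|/64$, one can list in time $\mathrm{poly}(K)$ all $u$ such that $|A_{u,\nu}\cap Y|\ge N/2$ for some $\nu$.

*Proof.* Let $\mathbb F$ be the field of size $K$. Let $V=\mathbb F_2^{\log q}$, and let $\mathrm{pr}:\mathbb F\to V$ be an $\mathbb F_2$-linear surjection. For uniform $a,b\in\mathbb F$, the values $h_{a,b}(y)=\mathrm{pr}(ay+b)$, for $y\in\mathbb F$, are uniform and pairwise independent. Let $p_u$ be the polynomial with coefficient vector $u$. Set $\Omega=\mathbb F^3\times V$ and
$$A_{u,\nu}=\{(\xi,a,b,\ h_{a,b}(p_u(\xi))+\nu):\xi,a,b\in\mathbb F\},\qquad\nu\in V.$$
Property 1 is immediate. For property 2, treat each shift separately. After translating $Y$, we may assume $\nu=0$.

Let $Y_\xi\subseteq\mathbb F^2\times V$ be the slice of $Y$ at $\xi$. Call $\xi$ *light* if this slice has density at most $1/8$. At most $K/8$ values are not light. Let $\Lambda_\xi$ be the set of $y\in\mathbb F$ such that $(a,b,h_{a,b}(y))\in Y_\xi$ for at least a quarter of the pairs $(a,b)$.

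We claim that $|\Lambda_\xi|\le8q$ for light $\xi$. For uniform $(a,b,g)\in\mathbb F^2\times V$, let $X$ count the $y\in\Lambda_\xi$ with $h_{a,b}(y)=g$. Its mean is $\mu=|\Lambda_\xi|/q$, and its variance is at most $\mu$. The definition of $\Lambda_\xi$ and Cauchy–Schwarz give
$$\mu/4\le\mathbb E[X\mathbf 1_{Y_\xi}]\le\mu/8+\sqrt{\mu/8}.$$
Thus $\mu\le8$, as claimed.

Suppose $|A_{u,0}\cap Y|\ge N/2$. Then $p_u(\xi)\in\Lambda_\xi$ for at least $K/4$ values of $\xi$, since otherwise the intersection would be smaller than $N/4+N/4$. At least $K/8$ of these values are light. So the graph of $p_u$ contains at least $K/8$ points of
$$\{(\xi,y):\xi\text{ light},\ y\in\Lambda_\xi\},$$
a set of at most $8qK$ points. Since $K/8\ge2\sqrt{8rqK}$, polynomial reconstruction lists $p_u$. Each candidate on the list can then be checked directly. ∎

Our amplifier comes from the Fejér kernel.

**Lemma D.3.** For $k\ge2$ there is a rational polynomial $P$ of degree at most $\lfloor k/2\rfloor$ with $P(0)=0$ and
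$$\min\{1/2,\ k^2y/256\}\le P(y)\le1\qquad\text{for all }y\in[0,1].$$

*Proof.* Let $m=\lfloor k/2\rfloor+1$. For $t\in[0,\pi/2]$, define
$$P(\sin^2t)=\frac2{m^2}\sum_{a,b=1}^m\sin^2((a-b)t)=1-\Bigl(\frac{\sin mt}{m\sin t}\Bigr)^2.$$
Since $\sin^2(jt)$ is an integer polynomial of degree $|j|$ in $\sin^2t$, the degree of $P$ is at most $m-1$. The two expressions show that $P(0)=0$ and $P\le1$.

If $m\sin t\ge3/2$, then $P(\sin^2t)\ge5/9$. Otherwise $mt\le\frac\pi2m\sin t<3\pi/4$. We have $\sin\omega\ge\omega/4$ on $[0,3\pi/4]$, and $\sum_{a,b}(a-b)^2=m^2(m^2-1)/6$. Therefore
$$P(\sin^2t)\ge\frac{(m^2-1)t^2}{48}\ge\frac{m^2\sin^2t}{64}\ge\frac{k^2\sin^2t}{256}.\qquad∎$$

### D.2 Proof of Proposition D.1

**Step 1: tables.** Let $K_0$ be the least power of two that is at least $2048qr$. For each *level* $j\in\{0,\dots,J-1\}$, apply Lemma D.2 with $K=2^jK_0$. This gives disjoint sets $\Omega_j$ of size $qN_j$, where $N_j=8^jN_0$, together with subsets $A^j_{u,\nu}$. Introduce one Boolean *table feature* for each element of $\Omega_j$. Let $Y_j\subseteq\Omega_j$ be the set of those with value 1.

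Let $\mathcal L_j$ be the family of all $Y\subseteq\Omega_j$ such that:

- $|Y|\le|\Omega_j|/64$;
- every $u$ with $|A^j_{u,\nu}\cap Y|\ge N_j/2$ for some $\nu$ is refutable.

This family contains $\emptyset$. Membership is checked by a polynomial-size circuit with a witness. The circuit checks the size of $Y$, runs the decoder of Lemma D.2, and reads one refutation for each listed $u$ from the witness.

**Step 2: local checks.** Modify this circuit so that it takes enough copies of $Y$ to fill at least half of its input, and checks that the copies are equal. Apply the assignment tester, and then identify all the copies with the table features. Regard the witness as part of the proof. For any witness, the repeated input has relative distance at least $\mathrm{dist}(Y_j,\mathcal L_j)/(2qN_j)$ from the satisfying inputs, where $\mathrm{dist}$ is Hamming distance.

Let $M$ be the largest number of constraints at any level. Repeat each list cyclically to length $M$, which at most halves the violated fraction. Each level now has $M$ constraints with two properties. If $Y_j\in\mathcal L_j$, some proof satisfies all of them. Every proof violates at least a fraction
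$$\frac{c_1\,\mathrm{dist}(Y_j,\mathcal L_j)}{4qN_j}.\tag{2}$$

**Step 3: a pairwise penalty.** Add a *selector* $\iota\in\{0,\dots,J-1\}$. For each $h\in[M]$, add a variable $e_h$ whose values are pairs $(j,b)$. Here $j$ is a level, and $b$ is an assignment to the bits read by the $h$-th constraint of level $j$. When $e_h=(j,b)$, put
$$Q_h=\mathbb I[\iota\ne j]+\mathbb I[b\text{ violates that constraint}]+\sum_{v\text{ read by it}}\mathbb I[v\ne b_v].$$
This is a sum of functions that each depend on $e_h$ and at most one other variable. Hence
$$Q=\frac1{(D+2)M}\sum_{h=1}^MQ_h$$
has order 2 and takes values in $[0,1]$. We call the proof bits, the selector and the variables $e_h$ *auxiliary*.

If $Q_h=0$, the $h$-th constraint of level $\iota$ is satisfied. Otherwise $Q_h\ge1$. Thus $Q$ is at least $1/(D+2)$ times the quantity (2) for $j=\iota$. Conversely, if $Y_j\in\mathcal L_j$, some auxiliary assignment has $\iota=j$ and $Q=0$.

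**Step 4: amplification.** With $P$ from Lemma D.3, define
$$H_0=P(Q)+\iota\Delta.$$
This function has order at most $2\lfloor k/2\rfloor\le k$ and takes values in $[0,1+(J-1)\Delta]$. Set $c_0=c_1/(2048(D+2))$. For $0\le t\le J$, the bounds above give
$$\mathrm{dist}(Y_\iota,\mathcal L_\iota)\ge tN_\iota/2\quad\Longrightarrow\quad P(Q)\ge\min\{1/2,\ c_0k^2t/q\}\ge t\Delta.\tag{3}$$

**Step 5: protecting the auxiliary variables.** Replace each auxiliary variable by $W=\lceil qN_{J-1}/\Delta\rceil$ features, called its copies. Let $H$ be the expectation of $H_0$ when each auxiliary variable is read from an independent, uniformly chosen copy.

Each component of $H_0$ becomes an average of at most $W^k$ components of the same arity. So $H$ has order at most $k$ and satisfies the same range bound. For fixed $k$, its components can be written out as tables in polynomial time. The number of features does not depend on $k$ and satisfies the bound in property 1.

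Let $x$ set every table feature to 1 and the copies arbitrarily. At $x$, every level has $\mathrm{dist}(Y_j,\mathcal L_j)\ge\frac{63}{64}qN_j\ge JN_j/2$. By (3), $H(x)\ge J\Delta$. This proves property 1.

**Proof of property 2.** Suppose $u$ is not refutable, and fix $j$. At each level $i\le j$, put into $S$ the sets $A^i_{u,\nu}$ for $j+1-i$ distinct shifts. This is possible because $q\ge J$. Then
$$|S|\le N_j\sum_{d\ge0}(d+1)8^{-d}\le2N_j.$$
Every member of $\mathcal L_i$ contains less than half of each $A^i_{u,\nu}$. These sets are disjoint, so every completion of $S$ satisfies
$$\mathrm{dist}(Y_i,\mathcal L_i)\ge(j+1-i)N_i/2\qquad(i\le j).$$
Consider any auxiliary assignment. If $\iota\le j$, then (3) gives $H_0\ge(j+1-\iota)\Delta+\iota\Delta=(j+1)\Delta$. If $\iota>j$, then $H_0\ge\iota\Delta\ge(j+1)\Delta$. Averaging gives $H\ge(j+1)\Delta$.

**Proof of property 3.** Suppose every $u$ is refutable, and let $|S|\le qN_j/64$. Set $Y_j=S\cap\Omega_j$, and leave the other tables as in $x$. Then $Y_j\in\mathcal L_j$, so some auxiliary assignment has $H_0=j\Delta$. Give every copy outside $S$ its value in that assignment. The probability of reading any copy in $S$ is at most $|S|/W\le\Delta/64$. Since $H_0\le3/2$, this completion has
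$$H\le j\Delta+\frac32\cdot\frac\Delta{64}\le\Bigl(j+\frac14\Bigr)\Delta.$$

**Continuous features.** Label the values of feature $i$ by $0,\dots,m_i$. Each component of $H$ is a linear combination of a constant and products $\prod_{i\in T}\mathbb I[z_i\ge a_i]$, with $|T|\le k$ and integers $a_i\ge1$. For real $z_i\in[0,m_i]$, replace each product by
$$\min_{i\in T}\ \max\{0,\min\{1,z_i-a_i+1\}\},$$
which is a ReLU network of size $O(k)$. The resulting NAM is
$$\widehat H(z)=\int_0^1H(\lfloor z_1+\omega\rfloor,\dots,\lfloor z_n+\omega\rfloor)\,d\omega.$$
For $\omega\in[0,1)$ the rounding fixes integer coordinates. So for every $S$, the functions $\widehat H$ and $H$ have the same minimum and the same maximum over their completion sets. Rescaling each coordinate gives the domain $[0,1]^n$. ∎

### D.3 Deriving the Theorems

**Proof of Theorem 5.** Let $\beta_0=c_0/2$, $J=\lceil\log|\varphi|\rceil$ and $\Delta=4\beta/J$. Let $q$ be the largest power of two that is at most $c_0k^2/\Delta$. Then $\Delta\le1/(2J)$ and
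$$q>\frac{c_0k^2J}{8\beta}\ge J,$$
so Proposition D.1 applies. For fixed $k$ and $\beta$, both $q$ and $1/\Delta$ are $O(\log|\varphi|)$. After padding $\varphi$, both are at most $|\varphi|$. The reduction is therefore polynomial, and $\log n\le C'J$ for an absolute constant $C'$.

Put $F=H-1$, which takes values in $[-1,1/2]$. Let $\Theta$ be the union of the intervals
$$I_j=\bigl((j+\tfrac14)\Delta-1,\ (j+1)\Delta-1\bigr],\qquad0\le j<J,$$
and let $s=2N_j$ on $I_j$. The total length of $\Theta$ is $3\beta$, which is more than a $\beta$ fraction of $[-1,1]$. Every $\theta\in\Theta$ is at most $F(x)$.

If the formula is true, property 2 gives $\mathrm{OPT}(\theta)\le s(\theta)$ on $\Theta$. If it is false, property 3 gives $\mathrm{OPT}(\theta)>(q/128)s(\theta)$ on $\Theta$. The first claim follows because
$$\frac q{128}\ge\frac{c_0}{1024C'}\cdot\frac{k^2\log n}\beta.$$

Now suppose we have a $(\rho,\beta)$-ranking with $\rho\le q/128$. For each $j$, ask the verifier whether the prefix of length $qN_j/64$ keeps $H>(j+\frac14)\Delta$ on all its completions. If the formula is true, the ranking's guarantee holds at some $\theta\in\Theta$, so some answer is yes. If it is false, every answer is no. A verifier-backed algorithm for such rankings would therefore give $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$. ∎

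The last argument applies equally to any polynomial-size list of candidate explanations, nested or not.

**Proof of Theorem 6.** Let $c=c_0/1024$, $J=1$ and $\Delta=4\gamma$. Let $q$ be the least power of two that is at least $128\rho$. Then $\Delta\le1/2$, and $q<256\rho$ gives $\Delta\le c_0k^2/q$. Apply Proposition D.1, and put $F=H-\Delta/2$ and $s=2N_0$. We have $|F|\le1$ and $F(x)>0$.

If the formula is true, some set of size at most $s$ has margin $\Delta/2\ge\gamma$. If it is false, every set of size at most $\rho s\le qN_0/64$ has a completion with $F\le-\Delta/4<0$. ∎

**Regression.** With the same parameters, let $F$ be $H$ plus the average of $W$ new features that range from 0 to 1 and equal 1 at $x$. Then $1+\Delta\le F(x)\le2$. Put $\delta=F(x)-\Delta/2$.

If the formula is true, some set of size at most $s$ keeps $F$ in $[\Delta,2]$. Its deviation from $F(x)$ is at most $F(x)-\Delta=\delta-2\gamma\le(1-\gamma)\delta$. If the formula is false, every set of size at most $\rho s$ has a completion with $F\le\Delta/4+\Delta/64$, whose deviation exceeds $\delta$. So the ratio in Appendix C.2 is also optimal up to an absolute constant.

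## E Omitted Proofs

### E.1 Proofs for Section 5

**Proof of Lemma 7.** We include the argument of [8, 9] for completeness. By the minimax theorem, it suffices to show that every random set $B\subseteq U$ satisfies
$$\mathbb E[g(\emptyset)-g(B)]\le\frac{\pi^2}2k^2\max_i\Pr[i\in B].$$
By continuity, we may assume that $B$ is uniform on a multiset $B_1,\dots,B_N$. Let $a$ be the largest number of these sets that contain a common element. The case $a=0$ is trivial.

Let $m=\lceil\pi\sqrt a/2\rceil$, let $T_m$ be the Chebyshev polynomial of degree $m$, and define
$$h(y)=\tfrac12\Bigl(1-T_m\bigl(1-2y\sin^2\tfrac\pi{2m}\bigr)\Bigr).$$
Then $h(0)=0$ and $h(1)=1$. Also $h$ maps $[0,a]$ into $[0,1]$, because $\sin^2\frac\pi{2m}\le1/a$.

Extend $g$ multilinearly to $[0,1]^U$, where it remains bounded by 1. For $t\in\{0,1\}^N$, let $\phi(t)$ be the value of $g$ at the point with coordinates $h\bigl(\sum_{j:i\in B_j}t_j\bigr)$. Then $\phi$ has degree at most $km$ and $|\phi|\le1$. It equals $g(\emptyset)$ at $0$ and $g(B_j)$ at the $j$-th unit vector.

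Let $\psi(y)$ be the expectation of $\phi$ when the $t_j$ are independent Bernoulli variables with mean $y$. This is a polynomial of degree at most $km$, bounded by 1 on $[0,1]$. Markov's inequality for polynomials gives
$$\sum_j\bigl(g(\emptyset)-g(B_j)\bigr)=-\psi'(0)\le2k^2\Bigl(\frac\pi2\sqrt a+1\Bigr)^2.$$
Divide by $N$ and replicate the multiset, so that $N\to\infty$ with $a/N$ fixed. The right side tends to $\frac{\pi^2}2k^2a/N$. ∎

Throughout Algorithm 1 we have $L(S)\le\lambda$. This holds initially, adding a feature cannot increase $L$, and $\lambda$ decreases only after the verifier certifies the new bound.

**Proof of Proposition 8.** Fix $S$, $z$ and $\lambda\ge\delta$ at the start of Step 4. Let $\tau=\gamma\delta/16\le\gamma\lambda/16$. Choose a coordinate $j$ and a sign $\varepsilon$ with $\varepsilon G_j(z)=\|G(z)\|$. For $B\subseteq\bar S$, define
$$g(B)=\frac{\varepsilon G'_j(z^B)}{\lambda+\tau}.$$
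Since $z^B\in\mathcal C(S)$, we have $|g|\le1$. Each component of $G'_j$ depends on at most $k$ bits of $B$, so $g$ has degree at most $k$. Let $w^*$ be the distribution from Lemma 7. For every $B\subseteq\bar S$,
$$
\begin{aligned}
\|G(z)\|-\|G(z^B)\|&\le\varepsilon G_j(z)-\varepsilon G_j(z^B)\\
&\le\tfrac{\pi^2}2k^2(\lambda+\tau)w^*(B)+2\tau\\
&\le\bigl(8k^2w^*(B)\ln2+\gamma/8\bigr)\lambda.
\end{aligned}
$$
The last step uses $\frac{17}{16}\cdot\frac{\pi^2}2<8\ln2$.

If $B$ satisfies (1), the left side exceeds $(\gamma/4+8k^2w(B))\lambda$, by the choice of $z$ in Step 3. Hence
$$w^*(B)\ln2-w(B)>\frac\gamma{64k^2}.$$
The update on $B$ decreases the relative entropy $\sum_iw_i^*\ln(w_i^*/w_i)$ by
$$w^*(B)\ln2-\ln(1+w(B))>\frac\gamma{64k^2}.$$
The relative entropy starts at most $\ln n$ and is never negative. This bounds the number of updates. ∎

**Proof of Proposition 9.** Let $S_{j-1}$, $z_j$, $w_j$ and $\alpha_j$ be the current set, the completion, the final distribution and the step size in the round that selects the $j$-th feature. Extend $w_j$ by zero on $S_{j-1}$.

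The point $z_j$ already agrees with $x$ on $S_{j-1}$. Resetting $S^*\setminus S_{j-1}$ in it therefore gives a point of $\mathcal C(S^*)$. Since Step 4 has ended, (1) fails for this set, and
$$L(S^*)\ge\bigl(1-\gamma/2-8k^2w_j(S^*)\bigr)\lambda_j\qquad(j\le t).\tag{4}$$
After $t$ selections, all loads lie in $[0,1]$ and at least $t$ of them equal 1. Thus
$$\sum_{j\le t}\alpha_j=\ell([n])\ge t,\qquad\sum_{j\le t}\alpha_jw_j(S^*)=\ell(S^*)\le|S^*|.$$
So some $j\le t$ has $w_j(S^*)\le|S^*|/t$. If $1-\gamma/2-8k^2|S^*|/t$ is negative, the claim is trivial. Otherwise it follows from (4) and $\lambda_j\ge\lambda_t$. ∎

**Proof of Theorem 10.** By Proposition 8, a round that selects a feature makes at most $2+64k^2\ln n/\gamma$ calls. Every other round makes one call and multiplies $\lambda$ by $1-\gamma/4$. There are at most $1+\frac4\gamma\ln(\lambda_0/\delta)$ rounds of the second kind.

At termination, either $L(S)\le\lambda<\delta$ or $S=[n]$. Suppose that $L(S^*)\le(1-\gamma)\delta$. Then $L([n])\le L(S^*)<\delta$, so $L(S)<\delta$ in both cases. If $t=|S|\ge1$, then $\lambda_t\ge\delta$, and Proposition 9 gives
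$$1-\frac\gamma2-\frac{8k^2|S^*|}t\le\frac{L(S^*)}{\lambda_t}\le1-\gamma.$$
Rearranging yields $t\le16k^2|S^*|/\gamma$. ∎

Theorem 11 is the special case $G=1-\sigma F$, $\delta=1$, $\lambda_0=2$. Its output is sufficient even when $\mathrm{OPT}_\gamma=\infty$, because $[n]$ is always sufficient.

### E.2 Proofs for Section 6

**Proof of Theorem 12.** Let $\gamma=\beta/(2\lceil\log(2n+2)\rceil)$. Run Algorithm 1 on $G=1-F$ and on $G=1+F$, each time with $\delta=2\gamma$ and $\lambda_0=2$. The hypothesis of Proposition 8 holds because $\gamma\delta/16=\gamma^2/8$. By Theorem 10, the number of calls is
$$O\bigl((nk^2\log n+\log(1/\gamma))/\gamma\bigr)=\tilde O(nk^2/\beta).$$
Complete each selection order to an ordering of $[n]$. Interleave the two orderings and skip repeated features. A prefix of length $t$ of either ordering is contained in a prefix of length at most $2t$ of the result.

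For any $\delta'\in[2\gamma,2]$, an initial segment of each run is a valid run with target $\delta'$. Theorem 10 therefore applies to every such target.

Let $\theta\in[-1,F(x)-2\gamma]$, and put $\delta'=1-\theta$. For $G=1-F$, a smallest sufficient set at $\theta+2\gamma$ has loss at most $\delta'-2\gamma\le(1-\gamma)\delta'$. Hence the first ordering has a prefix that keeps $F>\theta$ and has length at most
$$\frac{16k^2}\gamma\,\mathrm{OPT}(\theta+2\gamma).$$
For $\theta\in(F(x)+2\gamma,1]$, use $G=1+F$ and $\delta'=1+\theta$. The second ordering has a prefix that keeps $F<\theta$ and has length at most $\frac{16k^2}\gamma\mathrm{OPT}(\theta-2\gamma)$.

It remains to compare the optima at nearby thresholds. On $[-1,F(x)]$, the function $f(\theta)=\log(1+\mathrm{OPT}(\theta))$ is nondecreasing and takes values in $[0,\log(n+1)]$. If $[-1,F(x)-2\gamma]$ is nonempty, then
$$\int_{-1}^{F(x)-2\gamma}\bigl(f(\theta+2\gamma)-f(\theta)\bigr)\,d\theta=\int_{F(x)-2\gamma}^{F(x)}f-\int_{-1}^{-1+2\gamma}f\le2\gamma\log(n+1).$$
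If $\mathrm{OPT}(\theta+2\gamma)>2\,\mathrm{OPT}(\theta)$, integrality gives $1+\mathrm{OPT}(\theta+2\gamma)\ge2(1+\mathrm{OPT}(\theta))$, so the integrand is at least 1. This includes the case $\mathrm{OPT}(\theta)=0$. Such thresholds therefore have measure at most $2\gamma\log(n+1)$. The same argument applies above $F(x)$, with $\theta-2\gamma$ in place of $\theta+2\gamma$.

Discard these thresholds and those within $2\gamma$ of $F(x)$. Their total measure is at most $4\gamma\log(2n+2)\le2\beta$, a $\beta$ fraction of $[-1,1]$. At every remaining threshold, the interleaved ranking has a sufficient prefix of length at most
$$2\cdot\frac{16k^2}\gamma\cdot2\,\mathrm{OPT}(\theta)=\frac{128k^2\lceil\log(2n+2)\rceil}\beta\,\mathrm{OPT}(\theta).\qquad∎$$

**Proof of Corollary 13.** Part 1 combines Theorems 5 and 12. The upper bound in part 2 is Theorem 11. For the lower bound, suppose an algorithm always returns a sufficient set of size at most $\rho\,\mathrm{OPT}_\gamma$, where $1\le\rho\le ck^2/\gamma$. Comparing that size with $\rho s$ decides the gap problem of Theorem 6, so $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$. A ratio below 1 is impossible, as shown by $F(z)=2z_1-1$ on the Boolean cube. ∎
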